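# How far can the Jeffreys prior be beaten? Sharp bounds on the maximal α-divergence mutual information

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the α-divergence of order $\beta\in(0,1)$, the mutual information between a $d$-dimensional parameter and $k$ observations approaches its upper bound at rate $k^{-d\beta/2}$. The Jeffreys prior is known to give the smallest constant among fixed continuous priors. We study the smallest constant $c_{d,\beta}$ over all priors, which may depend on $k$, for regular models on compact parameter sets, normalized by the Fisher volume. Let $L=(2\pi/(\beta(1-\beta)))^{d\beta/2}$. For $\beta\ge3/4$ we prove that $L\le c_{d,\beta}\le1.76\,L$ in every dimension, and that $c_{d,\beta}/L\to\beta^{-\beta}(1-\beta)^{-(1-\beta)}$ as $d\to\infty$. This value is exponentially smaller than the Jeffreys constant, and a finite random sample from the Jeffreys prior attains it. The threshold is exact: for every $\beta<3/4$, the ratio $c_{d,\beta}/L$ tends to zero exponentially. In dimensions 1, 8 and 24, lattice priors are optimal as $\beta\to1$, up to a relative error smaller than every power of $1-\beta$.

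## 1. Introduction

Reference prior theory selects a prior by asking that the observations be as informative as possible about the parameter [2]. When information is measured by the Kullback–Leibler divergence, Clarke and Barron [4] showed that the Jeffreys prior solves this problem in a strong sense. In regular models on compact sets, it comes within $o(1)$ of the maximum over all priors as the sample size grows.

Other divergences have also been considered. Ghosh, Mergel and Liu [10] and Liu et al. [12] obtained the Jeffreys prior from α-divergences. Van Biesbroeck [16], starting from sensitivity analysis, derived a limit formula for $f$-divergence mutual information and deduced that the Jeffreys prior is the unique reference prior among continuous priors. These results compare priors that stay fixed while the sample size grows.

Numerical methods instead maximize the criterion at a given sample size. Baillie, Van Biesbroeck and Gauchy [1] do so for the α-divergence of order $\beta$, and suggest the elementary upper bound $1/(\beta(1-\beta))$ as a benchmark. We know of no earlier determination of the distance between that bound and the true maximum. Work on Sibson's information, such as [13], concerns a different functional, in which the marginal law of the data is replaced by an optimized one.

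This paper determines that distance for $\beta\ge3/4$, in regular models on compact sets and in the large-sample limit. The answer is correct within a factor 1.76 in every dimension, and is asymptotically exact when the dimension then tends to infinity. The main contribution is a lower bound valid for all priors. A construction shows that it fails for every $\beta<3/4$ in high dimension. For $\beta$ near 1, a second lower bound nearly matches the priors carried by $\mathbb Z$, $E_8$ and the Leech lattice.

Section 2 sets the framework and Section 3 introduces the optimal constant. Section 4 contains the results, their discussion and their proofs. Section 5 concludes.

## 2. Bayesian framework

### 2.1. Notations and definitions

Let $\ell(\cdot|\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be probability densities with respect to a measure $\mu$. We write $P_\theta^k$ for the law of $k$ independent observations and $\ell_k(\cdot|\theta)$ for its density. A prior is any probability measure $\pi$ on a fixed compact set $\tilde\Theta\subset\Theta$, and $P_\pi^k=\int P_\theta^k\,d\pi(\theta)$. The priors with a continuous density form the class $\tilde{\mathcal P}$.

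With $\mathcal I$ the Fisher information matrix, the Fisher volume and the Jeffreys prior are
$$\mathcal V=\int_{\tilde\Theta}|\mathcal I(\theta)|^{1/2}d\theta,\qquad J=|\mathcal I|^{1/2}/\mathcal V .$$

**Notation 1.** Throughout, $\beta\in(0,1)$, $\bar\beta=1-\beta$, $t=\beta\bar\beta$, and
$$\omega=(2\pi/t)^{d/2},\qquad L_{d,\beta}=\omega^\beta,\qquad \Gamma_\beta=\beta^{-\beta}\bar\beta^{-\bar\beta}.$$
The weighted arithmetic–geometric mean inequality reads
$$x+y\ge\Gamma_\beta\,x^{\bar\beta}y^\beta\qquad(x,y\ge0).\tag{1}$$
Shannon's mutual information is $\mathrm I(\cdot\,;\cdot)$. The density of $\mathcal N(0,v\,\mathrm{Id})$ is $\phi_v$, and $\phi=\phi_1$. Fourier transforms are $\hat h(\zeta)=\int h(z)e^{-i\langle\zeta,z\rangle}dz$.

### 2.2. Mutual information

The α-divergence of order $\beta$ is the $f$-divergence with $f(x)=(\bar\beta+\beta x-x^\beta)/t$. Put $A(P,Q)=\int(dP)^{\bar\beta}(dQ)^\beta$. The generalized mutual information of [16] is then
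$$I_{D_f}(\pi|k)=\frac{1-\mathcal D_k(\pi)}{\beta(1-\beta)},\qquad \mathcal D_k(\pi)=\int A(P_\theta^k,P_\pi^k)\,d\pi(\theta).$$
Maximizing the information amounts to minimizing the *deficit* $\mathcal D_k$.

## 3. Motivation for the optimal constant

### 3.1. A review of the limit for a fixed prior

Under log-concavity and tail conditions, Theorem 1 of [16], applied to $x\mapsto-x^\beta$, states that for $\pi\in\tilde{\mathcal P}$,
$$k^{d\beta/2}\mathcal D_k(\pi)\longrightarrow C_\beta\int_{\tilde\Theta}\pi^{1+\beta}|\mathcal I|^{-\beta/2},\qquad C_\beta=(2\pi)^{d\beta/2}\bar\beta^{-d/2}.\tag{2}$$
The smallest value of this limit is $C_\beta\mathcal V^{-\beta}$, reached at $\pi=J$. We use (2) only for comparison, and none of our proofs depends on it.

### 3.2. The local problem

A prior that depends on $k$ can vary at the scale $k^{-1/2}$, which (2) does not see. At that scale a regular model is a Gaussian shift. For a probability measure $\rho$ on $\mathbb R^d$, we therefore set
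$$G(\rho)=\iint\phi(y-x)^{\bar\beta}(\rho*\phi)(y)^\beta\,dy\,d\rho(x),\qquad g(R)=\inf\{G(\rho):\rho([0,R]^d)=1\}.$$
The affinity $A$ between two unit Gaussians whose means differ by $z$ is $K(z)=e^{-t|z|^2/2}$. Note that
$$\int K=\int\phi^{\bar\beta}\int\phi^\beta=\omega .$$

## 4. Maximal mutual information under α-divergence

### 4.1. Definitions and model assumptions

**Definition 1.** The optimal constant is $c_{d,\beta}=\lim_{R\to\infty}R^{d\beta}g(R)$.

**Assumption 1.** The set $\Theta$ is open. The map $\theta\mapsto\sqrt{\ell(\cdot|\theta)}\in L^2(\mu)$ is injective and continuously Fréchet differentiable, and $\mathcal I(\theta)$ is positive definite. The compact set $\tilde\Theta$ is the closure of its nonempty interior, and its boundary is Lebesgue negligible.

### 4.2. Results

We first show that $c_{d,\beta}$ plays the role of $C_\beta$ when all priors compete.

**Proposition 1.** *The limit in Definition 1 exists and is finite. Under Assumption 1,*
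$$\lim_{k\to\infty}k^{d\beta/2}\inf_\pi\mathcal D_k(\pi)=c_{d,\beta}\,\mathcal V^{-\beta}.$$
*For each $k$, the infimum is the same over all priors as over $\tilde{\mathcal P}$.*

Our main result evaluates this constant.

**Theorem 1.**

(i) *If $3/4\le\beta<1$, then for every $d\ge1$,*
$$L_{d,\beta}\le c_{d,\beta}\le\Gamma_\beta L_{d,\beta}<1.76\,L_{d,\beta}.$$

(ii) *If $3/4\le\beta<1$ is fixed, then as $d\to\infty$,*
$$c_{d,\beta}\sim\frac1{\beta^\beta(1-\beta)^{1-\beta}}\left(\frac{2\pi}{\beta(1-\beta)}\right)^{d\beta/2}.$$

(iii) *If $0<\beta<3/4$, there is $q=q(\beta)<1$ such that for every $d\ge1$,*
$$(2\pi)^{d\beta/2}(1+\beta)^{d(1+\beta)/2}\le c_{d,\beta}\le\Gamma_\beta\,q^d\,L_{d,\beta}.$$

The value in (ii) is reached by a simple prior.

**Proposition 2.** *Suppose Assumption 1. Let $\hat J_k$ be the empirical measure of $N_k=\lceil\beta\mathcal Vk^{d/2}/(\bar\beta\omega)\rceil$ independent draws from $J$. Then*
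$$\limsup_{k\to\infty}k^{d\beta/2}\,\mathbb E\,\mathcal D_k(\hat J_k)\le\Gamma_\beta L_{d,\beta}\mathcal V^{-\beta}.$$

In three fixed dimensions, the constant can be located much more precisely.

**Theorem 2.** *Let $d\in\{1,8,24\}$, and let $\Lambda$ be respectively $\mathbb Z$, $E_8$ or the Leech lattice, with covolume one. Put*
$$\vartheta(s)=\sum_{z\in\Lambda}K(sz),\qquad U_{d,\beta}=\min_{s>0}s^{d\beta}\vartheta(s).$$
*There are $\beta_0<1$ and $c>0$ such that for $\beta_0\le\beta<1$,*
$$1-\exp\left(-\frac{c}{\bar\beta\log(1/\bar\beta)}\right)\le\frac{c_{d,\beta}}{U_{d,\beta}}\le1 .$$
*The upper bound is given by uniform measures on large pieces of a dilate of $\Lambda$.*

### 4.3. Discussions

#### 4.3.1. Discussion of the assumptions

Assumption 1 requires neither log-concavity nor Gaussian tails for the score. The limit $k\to\infty$ is always taken first, so Theorem 1(ii) makes no claim about a dimension that grows with $k$.

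Theorem 2 relies on sharp Fourier minorants of Gaussians, which are available in dimensions 1, 8 and 24 [6, 7]. The preprint [14] announces such minorants for the triangular lattice. Given these, our proof also applies to $d=2$.

#### 4.3.2. Discussion of the result

A direct computation gives
$$C_\beta/L_{d,\beta}=e_\beta^{\,d\beta/2},\qquad e_\beta=\beta\,\bar\beta^{-\bar\beta/\beta}.$$
On $[3/4,1)$ we have $1<e_\beta<1.2$. The maximum is about $1.196$, at the positive root of $2\beta+\log\bar\beta=0$. For these orders the Jeffreys constant thus exceeds the optimal one by a factor exponential in $d$.

The same gap can be expressed in observations. Wherever (2) and Assumption 1 hold, the Jeffreys prior needs $(C_\beta/c_{d,\beta})^{2/(d\beta)}$ times as many observations as the best prior to reach the same information. For $\beta\ge3/4$ this factor is at most $e_\beta$ in every dimension, and it tends to $e_\beta$ as $d\to\infty$. So no choice of prior is asymptotically worth more than 20% additional data.

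For the Hellinger distance, $\beta=1/2$, we have $L_{d,\beta}=C_\beta$, and (iii) gives $(27/32)^{d/4}\le c_{d,1/2}/C_{1/2}\le2q^d$.

These results do not contradict the optimality of $J$ among fixed continuous priors. They show that it is not uniform over $\tilde{\mathcal P}$, and they quantify the difference.

### 4.4. Proofs

Put $\mathcal D_k(\pi,\pi')=\int A(P_\theta^k,P_{\pi'}^k)\,d\pi(\theta)$. Since $x\mapsto x^\beta$ is subadditive,
$$\mathcal D_k\Big(\frac1N\sum_{i=1}^N\pi_i\Big)\le N^{-1-\beta}\sum_{i,j}\mathcal D_k(\pi_i,\pi_j),\tag{3}$$
and likewise for $G$. Combining (3) with random choices of the $\pi_i$ is the random coding method of Gallager [9] and Forney [8].

**Proof of Proposition 1.** We follow the localization scheme of high-resolution quantization [11].

*Continuity.* On a compact neighbourhood of $\tilde\Theta$, the map $\theta\mapsto\sqrt{\ell(\cdot|\theta)}$ is bi-Lipschitz. Hölder's inequality gives $A(P,Q)\le(\int\sqrt{dP\,dQ})^{2\min(\beta,\bar\beta)}$. Hence, on that neighbourhood,
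$$\|P_\theta^k-P_{\theta'}^k\|_1\le C\sqrt k\,|\theta-\theta'|,\qquad A(P_\theta^k,P_{\theta'}^k)\le e^{-ck|\theta-\theta'|^2}.\tag{4}$$
Hölder's inequality also gives
$$|A(P,Q)-A(P',Q')|\le\|P-P'\|_1^{\bar\beta}+\|Q-Q'\|_1^\beta .$$
So transporting the mass of a prior by distances at most $\varepsilon/\sqrt k$ changes its deficit by at most $(C\varepsilon)^{\bar\beta}+(C\varepsilon)^\beta$. This proves the claim about $\tilde{\mathcal P}$. The same estimate holds for $G$ with $k=1$.

*Local limit.* Let $\theta_k\to\theta\in\tilde\Theta$ and $M_k\to\mathcal I(\theta)^{-1/2}$. Let $\rho_k$ be probability measures on a fixed cube, and let $\pi_k$ be their images under $x\mapsto\theta_k+M_kx/\sqrt k$. We claim that
$$\mathcal D_k(\pi_k)-G(\rho_k)\to0.\tag{5}$$
By the continuity estimate and passage to subsequences, we may assume that the $\rho_k$ live on a fixed finite set $\{x_i\}$ and have convergent weights $w_i$.

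Under Assumption 1, local asymptotic normality holds uniformly on compact sets [3, Proposition 2.1.2]. Thus the likelihood ratios at these points converge jointly in law under $P_{\theta_k}^k$ to $(e^{\langle x_i,Z\rangle-|x_i|^2/2})_i$, with $Z$ standard normal. The limits have mean one, so the ratios are uniformly integrable and the singular parts vanish asymptotically. The integrand $(\sum w_il_i^{\bar\beta})(\sum w_il_i)^\beta$ of the deficit is continuous, homogeneous of degree one in the likelihoods $l_i$, and at most $\sum w_il_i$. This proves (5).

*Cells.* Cut $\mathbb R^d$ into boxes of side $k^{-1/4}$. For a box that meets $\tilde\Theta$ and has centre $\theta_b$, consider the tiling by translates of $k^{-1/2}\mathcal I(\theta_b)^{-1/2}[0,R]^d$. Keeping the tiles that meet their box gives a cover of $\tilde\Theta$. Keeping the tiles inside their box, for the boxes inside $\tilde\Theta$, gives a packing. Both families have $m\sim\mathcal Vk^{d/2}R^{-d}$ cells. By compactness, (5) holds uniformly over the cells.

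*Lower bound.* Write any prior as $\pi=\sum p_j\pi_j$, with $\pi_j$ a probability measure on the $j$th cell of the cover. Since $P_\pi^k\ge p_jP_{\pi_j}^k$,
$$\mathcal D_k(\pi)\ge\sum_jp_j^{1+\beta}\mathcal D_k(\pi_j)\ge m^{-\beta}(g(R)-o(1)).$$
Therefore
$$\liminf_k\ \mathcal V^\beta k^{d\beta/2}\inf_\pi\mathcal D_k(\pi)\ge\sup_RR^{d\beta}g(R).\tag{6}$$

*Upper bound.* Let $\hat\rho$ be the empirical measure of $n$ draws from $\rho$. Separate the draw at which the outer integral is evaluated, and apply Jensen's inequality to the other draws. This gives $\mathbb EG(\hat\rho)\le n^{-\beta}+G(\rho)$. So for $R\ge1$ there is an empirical measure $\rho^R$ of $n=\lceil R^{d+1}\rceil$ points of $[0,R]^d$ with
$$G(\rho^R)=g(R)+o(R^{-d\beta})\qquad(R\to\infty).\tag{7}$$

Take the packing with side $R'=R+2\sqrt R$. Put a centred copy of $\rho^R$ in each cell and average these copies. Atoms of different cells are at least $c\sqrt{R/k}$ apart. By (4), the affinities between one atom and all the atoms of other cells sum to at most $Cne^{-cR}$, with constants independent of $k$ and $R$. Now (3), subadditivity and (5) give
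$$\limsup_k\ \mathcal V^\beta k^{d\beta/2}\inf_\pi\mathcal D_k(\pi)\le(R')^{d\beta}\big(G(\rho^R)+Cne^{-cR}\big).$$
With (6), this shows that $R^{d\beta}g(R)$ is bounded. The right side is then $R^{d\beta}g(R)+o(1)$, so both limits exist and agree. ∎

**Proof of Proposition 2.** By (3),
$$\mathbb E\mathcal D_k(\hat J_k)\le N_k^{-\beta}\Big(1+N_k\iint A(P_\theta^k,P_{\theta'}^k)J(\theta)J(\theta')\,d\theta\,d\theta'\Big).$$
The argument for (5) gives $A(P_\theta^k,P_{\theta+x/\sqrt k}^k)\to K(\mathcal I(\theta)^{1/2}x)$. By (4) and dominated convergence, the double integral is equivalent to $k^{-d/2}\omega\int J^2|\mathcal I|^{-1/2}=k^{-d/2}\omega/\mathcal V$. The bracket therefore tends to $1/\bar\beta$, which gives the result. ∎

**Proof of Theorem 1.**

*Upper bounds.* Let $\nu$ be a finitely supported probability measure, and put $S(\nu)=\int(\nu*\phi)^\beta/\int\phi^\beta$. Let $\rho$ be the average of $N$ translates of $\nu$ by independent uniform points of $[0,R]^d$. Each off-diagonal term of (3) has expectation at most $R^{-d}\int\phi^{\bar\beta}\int(\nu*\phi)^\beta$. Thus
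$$\mathbb EG(\rho)\le N^{-\beta}\big(G(\nu)+N\omega R^{-d}S(\nu)\big).$$
Choose $N\sim\beta G(\nu)R^d/(\bar\beta\omega S(\nu))$ and let $R\to\infty$. We obtain
$$c_{d,\beta}\le\Gamma_\beta L_{d,\beta}\,G(\nu)^{\bar\beta}S(\nu)^\beta.\tag{8}$$
A Dirac mass gives the upper bounds in (i) and (ii).

For (iii), let $\nu_s=\frac12(\delta_{-s}+\delta_s)$ on $\mathbb R$. By (3), $G(\nu_s)\le2^{-\beta}(1+e^{-2ts^2})$. For $0<y\le x$, concavity gives $(x+y)^\beta\le x^\beta+\beta y^\beta=x^\beta+y^\beta-\bar\beta y^\beta$. With $\bar\Phi$ the standard normal tail, it follows that
$$S(\nu_s)\le2^{\bar\beta}\big(1-\bar\beta\,\bar\Phi(\sqrt\beta\,s)\big).$$
Hence
$$q:=G(\nu_s)^{\bar\beta}S(\nu_s)^\beta\le\exp\Big(\bar\beta\big[e^{-2ts^2}-\beta\bar\Phi(\sqrt\beta\,s)\big]\Big).$$
If $\beta<3/4$, then $2t>\beta/2$, so $q<1$ for large $s$. Both $G$ and $S$ are multiplicative over products. Taking $\nu=\nu_s^{\otimes d}$ in (8) proves the upper bound in (iii).

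*Lower bound in (iii).* Hölder's inequality gives
$$(\rho*\phi^{\bar\beta})(\rho*\phi)^\beta\ge(\rho*\phi^{1/(1+\beta)})^{1+\beta}.$$
Integrate over $Q_R=[-\sqrt R,R+\sqrt R]^d$ and apply Jensen's inequality. Uniformly over $\rho$ on $[0,R]^d$,
$$G(\rho)\ge(1-o(1))R^{-d\beta}\Big(\int\phi^{1/(1+\beta)}\Big)^{1+\beta},$$
which is the stated bound.

*Lower bound in (i).* From now on $\beta\ge3/4$. For a weight $\chi\ge0$, define
$$G_\chi(\rho)=\iint\chi(y-x)\,\phi(y-x)^{\bar\beta}(\rho*\phi)(y)^\beta\,dy\,d\rho(x).$$
Call $\chi$ *admissible* if it is measurable and $\log\chi$ is bounded. Call $h$ a *positive-definite kernel* if it is continuous, even and integrable, with $\hat h\ge0$. Finally, put
$$\iota(\rho)=\mathrm I\big(X;X+Z/\sqrt\beta\big),$$
where $X\sim\rho$ and $Z$ is an independent standard normal vector. We use two lemmas, proved further on. The first is strong when $\iota$ is small, and the second when $\iota$ is large.

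**Lemma 1.** *Let $\beta\ge3/4$. There are $\sigma<1$ and a sequence $p_d\to0$, depending only on $\beta$, with the following property. For each finitely supported $\rho$ on $\mathbb R^d$, there is a random vector $\xi$ such that $\mathbb P(\bar\beta|\xi|^2>\sigma d)\le p_d$ and, for all admissible $\chi$,*
$$G_\chi(\rho)\ge\exp\big(-\beta\iota(\rho)+\mathbb E\log\chi(\xi)\big).$$

**Lemma 2.** *Let $h$ be a positive-definite kernel, let $H\ge\max(h,0)$ be even and integrable, and suppose that $H*\phi_{1/\beta}\le\psi\,\phi_{1/\bar\beta}$. Then the measures in (7) satisfy, as $R\to\infty$,*
$$G_\psi(\rho^R)\ge(\hat h(0)-o(1))\,\omega R^{-d}e^{\bar\beta\iota(\rho^R)}.$$

Write $\iota=\iota(\rho^R)$ and $\tau=1/\bar\beta-1/\beta>0$. Take $\chi=\psi=1$ and $H=h=\phi_\tau$. The lemmas give
$$G(\rho^R)\ge e^{-\beta\iota},\qquad G(\rho^R)\ge(1-o(1))\,\omega R^{-d}e^{\bar\beta\iota}.$$
Raise these to the powers $\bar\beta$ and $\beta$ and multiply. The information $\iota$ cancels, and (7) yields $c_{d,\beta}\ge\omega^\beta$.

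*Lower bound in (ii).* We show that the two bounds add up in high dimension. For large $d$, set
$$\delta=d^{-3/4},\qquad\tau_j=\frac{\tau}{1-j\delta}\quad(j=1,2),\qquad\kappa=\Big(\frac{(1-\delta)^2}{1-2\delta}\Big)^{d/2}.$$
Then $\kappa\ge1$ and $\kappa\to1$. Let $h=2\phi_{\tau_1}-\phi_{\tau_2}$. Since $\tau_1<\tau_2$, we have $\hat h\ge0$, and $\hat h(0)=1$. The identity $\phi_{\tau_1}^2=\kappa\phi_\tau\phi_{\tau_2}$ gives $h\le\kappa\phi_\tau$. So Lemma 2 applies with
$$H=\min(\kappa\phi_\tau,2\phi_{\tau_1}),\qquad\psi=\min\big(\kappa,\ 2\phi_{\tau_1+1/\beta}/\phi_{1/\bar\beta}\big).$$

Write $\tau_1+1/\beta=(1+\delta')/\bar\beta$, so that $\delta'\sim\bar\beta\tau\delta$. Since $\log(1+\delta')\ge\delta'/(1+\delta')$,
$$\sup_{\bar\beta|z|^2\le\sigma d}\psi(z)\le2\exp\Big(-\frac{(1-\sigma)d\,\delta'}{2(1+\delta')}\Big)\longrightarrow0 .$$
Fix $\eta\in(0,1)$ and put $\chi=\kappa+\eta-\psi$. Then $\chi\ge\eta$ everywhere, and for large $d$ we have $\chi\ge1$ on the ball $\bar\beta|z|^2\le\sigma d$. The two lemmas give
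$$(\kappa+\eta)G(\rho^R)=G_\chi(\rho^R)+G_\psi(\rho^R)\ge\eta^{p_d}e^{-\beta\iota}+(1-o(1))\,\omega R^{-d}e^{\bar\beta\iota}.$$
Apply (1) and let $R\to\infty$ with $d$ fixed:
$$c_{d,\beta}\ge\frac{\eta^{\bar\beta p_d}}{\kappa+\eta}\,\Gamma_\beta L_{d,\beta}.$$
Letting $d\to\infty$ and then $\eta\to0$ completes the proof. ∎

Lemmas 1 and 2 rest on the next two statements, which also serve for Theorem 2. For a finite measure $\nu$, write $\mathcal E_h(\nu)=\iint h(x-x')\,d\nu(x)\,d\nu(x')$.

**Lemma 3.** *Let $\rho$ be finitely supported, and let $a,b\ge0$ satisfy $a^2+b^2=1$. Let $X\sim\rho$, and let $Z$ be standard normal and independent of $X$. Let $X'\sim\rho$ be coupled with $(X,Z)$ in any way. Put $\Delta=X'-X$ and $W=W_0+\beta b\Delta$, where $W_0$ is standard normal and independent of $(X,Z,X')$. For admissible $\chi$,*
$$\begin{aligned}\log G_\chi(\rho)\ge{}&\mathbb E\log\chi(aZ+bW)-\beta\,\mathrm I(X';X,Z)+\bar\beta\,\mathrm I(X';W|X,Z)\\&+\beta a\,\mathbb E\langle Z,\Delta\rangle-\tfrac\beta2(1-\beta b^2)\,\mathbb E|\Delta|^2.\end{aligned}$$

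**Lemma 4.** *Let $h$ be a positive-definite kernel. As $R\to\infty$, uniformly over finite positive measures $\nu$ on a cube of side $R$,*
$$\mathcal E_h(\nu)\ge(\hat h(0)-o(1))R^{-d}\,\nu(\mathbb R^d)^2 .$$

**Proof of Lemma 3.** We apply the Gibbs variational principle twice. Let $\rho$ have masses $\rho_j>0$ at the points $x_j$. Put $\Delta_j=x_j-X$, $\xi=aZ+bW$ and
$$\mathcal R=\frac{(\rho*\phi)(X+\xi)}{\phi(\xi)}=\sum_j\rho_je^{\langle\xi,\Delta_j\rangle-|\Delta_j|^2/2}.$$
Let $q_j=\mathbb P(X'=x_j|X,Z)$. Given $(X,Z)$, the density of $W$ with respect to the standard normal law is
$$m=\sum_jq_jm_j,\qquad m_j=e^{\beta b\langle W,\Delta_j\rangle-\beta^2b^2|\Delta_j|^2/2}.$$
Reweighting by $1/m$ makes $\xi$ standard normal and independent of $X$. Hence $G_\chi(\rho)=\mathbb E[\chi(\xi)\mathcal R^\beta/m]$, and Jensen's inequality gives
$$\log G_\chi(\rho)\ge\mathbb E[\log\chi(\xi)+\beta\log\mathcal R-\log m].$$
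The posterior probabilities of $X'$ given $(X,Z,W)$ are $r_j=q_jm_j/m$. By Jensen's inequality again,
$$\log\mathcal R\ge\sum_{j:\,r_j>0}r_j\Big[\log\frac{\rho_j}{r_j}+\langle\xi,\Delta_j\rangle-\frac{|\Delta_j|^2}2\Big].$$
So $\beta\log\mathcal R-\log m$ is at least
$$\sum_{j:\,r_j>0}r_j\Big[-\beta\log\frac{q_j}{\rho_j}+\bar\beta\log\frac{m_j}m+\beta a\langle Z,\Delta_j\rangle-\frac\beta2(1-\beta b^2)|\Delta_j|^2\Big].$$
Taking expectations proves the lemma. ∎

**Proof of Lemma 4.** This is the argument of [5, Proposition 2.2]. We may assume $\hat h(0)>0$. Let $\lambda$ be Lebesgue measure on the concentric cube of side $R+2\sqrt R$. Then $h*\lambda\to\hat h(0)$ uniformly on the smaller cube, and $\mathcal E_h(\lambda)\sim\hat h(0)R^d$. The Cauchy–Schwarz inequality $(\int h*\lambda\,d\nu)^2\le\mathcal E_h(\nu)\mathcal E_h(\lambda)$ concludes. ∎

**Proof of Lemma 1.** Put $V=X+Z/\sqrt\beta$. Draw $X'$ from the posterior of $X$ given $V$, conditionally independently of $X$. Then
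$$\mathrm I(X';X,Z)=\mathrm I(X';V)=\iota(\rho).$$
Since $X$ and $X'$ are exchangeable given $V$, we have $\mathbb E\langle V-X,\Delta\rangle=-\mathbb E\langle V-X',\Delta\rangle$. The two inner products differ by $|\Delta|^2$, so
$$\mathbb E\langle Z,\Delta\rangle=\tfrac12\sqrt\beta\,\mathbb E|\Delta|^2.$$
Apply Lemma 3 with $a=1/(2\sqrt\beta)$, so that $\beta b^2=\beta-\frac14$, and drop the conditional information. With $\xi=aZ+bW$,
$$\log G_\chi(\rho)\ge\mathbb E\log\chi(\xi)-\beta\iota(\rho)+\frac\beta2\Big(\beta-\frac34\Big)\mathbb E|\Delta|^2 .$$
The last term is nonnegative when $\beta\ge3/4$.

It remains to locate $\xi$. The vector $Z'=\sqrt\beta(V-X')$ is standard normal, and $\Delta=(Z-Z')/\sqrt\beta$. Thus $\xi=U+bW_0$, where
$$U=\frac{(\beta+\frac14)Z-(\beta-\frac14)Z'}{\sqrt\beta},\qquad|U|^2\le4\beta\max(|Z|^2,|Z'|^2).$$
As $W_0$ is independent of $U$, we have $\mathbb E\langle U,W_0\rangle^2\le8\beta d$. Fix $\varepsilon>0$. By Chebyshev's inequality, $|\xi|^2\le(4\beta+b^2+\varepsilon)d$ with probability $1-O(1/d)$, uniformly in $\rho$. Finally $4\beta\bar\beta\le3/4$ and $\bar\beta b^2<1/4$. So $\sigma=\bar\beta(4\beta+b^2+\varepsilon)$ is less than 1 for small $\varepsilon$. ∎

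**Proof of Lemma 2.** Write $\rho=\rho^R$, with masses $\rho_j\ge1/n$ at the points $x_j$. Put $w=\rho*\phi_{1/\beta}$, $\lambda_j(y)=\phi_{1/\beta}(y-x_j)/w(y)$ and
$$F=\Big(\sum_j\rho_j\lambda_j^{1/\beta}\Big)^\beta .$$
The numbers $\rho_j\lambda_j(y)$ are the posterior probabilities of $X$ given $X+Z/\sqrt\beta=y$. In particular $\lambda_j\le n$, so $F\le n$. Jensen's inequality gives $\log F\ge\bar\beta\sum_j\rho_j\lambda_j\log\lambda_j$. Hence $\int w\log F\ge\bar\beta\iota$, and $\int\sqrt F\,w\ge e^{\bar\beta\iota/2}\ge1$.

The mass of $w$ outside $Q_R$ is at most $2de^{-\beta R/2}$, while $n$ is polynomial in $R$. So the measure $\nu$ with density $\sqrt F\,w\mathbf 1_{Q_R}$ has mass at least $(1-o(1))e^{\bar\beta\iota/2}$.

Next, $\phi(y-x)^{\bar\beta}(\rho*\phi)(y)^\beta=\omega\,\phi_{1/\bar\beta}(y-x)F(y)w(y)$. The assumption on $\psi$ therefore gives
$$G_\psi(\rho)\ge\omega\iint H(y-y')F(y)\,w(y)w(y')\,dy\,dy'.$$
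Symmetrize and use $F(y)+F(y')\ge2\sqrt{F(y)F(y')}$. Since $H\ge0$, the right side is at least $\omega\mathcal E_H(\nu)\ge\omega\mathcal E_h(\nu)$. Lemma 4 concludes. ∎

**Proof of Theorem 2.** Applying (3) to the uniform measure on $s\Lambda\cap[0,R]^d$ gives $c_{d,\beta}\le s^{d\beta}\vartheta(s)$. This expression tends to infinity as $s\to0$ and as $s\to\infty$. Fix a minimizer $s$. The lower bound takes three steps. Constants depend only on $d$, and $\beta$ is close to 1.

*Step 1: reduction to pair energies.* Let $B(z)=e^{-\beta^2|z|^2/8}$. We show that for each finitely supported $\rho$ there is a probability measure $\bar\nu$ with the same support such that
$$G(\rho)\ge\mathcal E_K(\bar\nu)\big/\mathcal E_B(\bar\nu)^{\bar\beta}.\tag{9}$$
Put $K_{ij}=K(x_i-x_j)$. A minimizer of $\frac12\sum K_{ij}\nu_i\nu_j-\sum\rho_i\log\nu_i$ over positive vectors satisfies $\nu_i\sum_jK_{ij}\nu_j=\rho_i$. This is Sinkhorn's scaling [15]. Let $(X,X')$ have law $(\nu_iK_{ij}\nu_j)$, independently of $Z$. Put $M=\sum\nu_i$ and
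$$\Sigma=\sum_i\rho_i\log(\nu_i/\rho_i)\le\log M .$$
Then $\mathrm I(X';X)+\frac t2\mathbb E|\Delta|^2=2\Sigma$. Lemma 3 with $a=0$ and the chain rule give
$$\log G(\rho)\ge-2\Sigma+\bar\beta\,\mathrm I(X';X,W)\ge-2\Sigma+\bar\beta\,\mathrm I(X';Y),$$
where $Y=W+\beta X=\beta X'+W_0$.

Let $p$ be the density of $Y$, and let $r_j(y)=\rho_j\phi(y-\beta x_j)/p(y)$. Two applications of Jensen's inequality give
$$\mathcal E_B(\nu)=\int p(y)\Big(\sum_jr_j(y)\frac{\nu_j}{\rho_j}\sqrt{\frac{p(y)}{\phi(y-\beta x_j)}}\Big)^2dy\ge e^{2\Sigma-\mathrm I(X';Y)}.$$
Thus $G(\rho)\ge M^{-2\beta}\mathcal E_B(\nu)^{-\bar\beta}$. Since $\mathcal E_K(\nu)=1$, this is (9) with $\bar\nu=\nu/M$.

*Step 2: the sharp minorant.* We use the following result, proved in [6, Proposition 9.6] for $d=1$ and in [7] for $d=8,24$ (see §1.3 there). For every Gaussian $K$ with $K(0)=1$ and every $s>0$, there is a positive-definite kernel $h\le K$ such that
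$$\vartheta(s)=a_0+b_0s^{-d},\qquad a_0=1-h(0),\quad b_0=\hat h(0).$$
Lemma 4, applied to large pieces of $r\Lambda$, gives $\vartheta(r)\ge a_0+b_0r^{-d}$ for all $r>0$. The two sides are tangent at $r=s$, so $s\vartheta'(s)=-db_0s^{-d}$. The choice of $s$ gives $s\vartheta'(s)=-d\beta\vartheta(s)$. Therefore
$$a_0=\bar\beta\,\vartheta(s),\qquad b_0=\beta s^d\vartheta(s).\tag{10}$$

By Poisson summation, $\vartheta(s)=\omega s^{-d}T(v)$, where $T(v)=\sum_{z\in\Lambda}e^{-v|z|^2}\ge1$ and $v=(2\pi)^2/(2ts^2)$. In particular,
$$a_0\ge\bar\beta\omega s^{-d},\qquad b_0\ge\beta\omega .$$
Stationarity in $s$ reads $-vT'(v)/T(v)=d\bar\beta/2$. As a function of $v$, the left side is continuous and positive, and tends to $d/2$ as $v\to0$. It is therefore at least $ce^{-4v}$, because $\Lambda$ has a nonzero vector of squared norm at most 4. Hence $v\ge c\log(1/\bar\beta)$. With $\Omega^2=t\log(1/\bar\beta)$, this says that $s\Omega\le C$.

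*Step 3: the slack dominates $B$.* Let $\gamma=K-h\ge0$. Then $\hat\gamma\le\hat K$ and $\hat\gamma\le\hat\gamma(0)=\omega-b_0\le\bar\beta\omega$. Since $\hat h\ge0$ and $h$ is continuous, Fourier inversion applies and gives
$$\gamma(0)-\gamma(z)\le C\omega|z|^2\int|\zeta|^2\min\big(\bar\beta,e^{-|\zeta|^2/(2t)}\big)d\zeta\le C\omega\bar\beta\,\Omega^{d+2}|z|^2\le C_1a_0\Omega^2|z|^2.$$
For the middle inequality, split the integral at $|\zeta|=2\Omega$.

Put $r^2=1/(2C_1\Omega^2)$. For $\beta$ near 1 we have $e^{-\beta^2r^2/8}\le1/2$. Since $\gamma(0)=a_0$, convexity of the exponential gives, for $|z|\le r$,
$$\gamma(z)\ge a_0\big(1-|z|^2/(2r^2)\big)\ge a_0B(z).$$
Consequently $\gamma\ge a_0(B-e^{-\beta^2r^2/16}\sqrt B)$ on all of $\mathbb R^d$. The Fourier transform of $\sqrt B$ is at most $2^{d/2}\hat B$, so $\mathcal E_{\sqrt B}\le2^{d/2}\mathcal E_B$.

Set $\eta=2^{d/2}e^{-\beta^2r^2/16}$. By Lemma 4, every probability measure $\bar\nu$ on $[0,R]^d$ satisfies
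$$\mathcal E_K(\bar\nu)\ge(1-\eta)a_0\,\mathcal E_B(\bar\nu)+(b_0-o(1))R^{-d}.$$
Combining this with (1), (7), (9) and (10) yields
$$c_{d,\beta}\ge\Gamma_\beta\big((1-\eta)a_0\big)^{\bar\beta}b_0^\beta=(1-\eta)^{\bar\beta}U_{d,\beta}.$$
Finally $\eta\le\exp(-c/(\bar\beta\log(1/\bar\beta)))$ for $\beta$ near 1. ∎

## 5. Conclusion and prospects

In regular models on compact sets, the large-sample maximum of the α-divergence mutual information is governed by one constant $c_{d,\beta}$. For $\beta\ge3/4$ we have located it within a universal factor and found its exact equivalent in high dimension. A finite sample from the Jeffreys prior attains that equivalent, while the Jeffreys prior itself misses it by an exponential factor.

Two questions remain open. For $\beta<3/4$, which includes the Hellinger distance, our bounds do not determine the exponential growth rate of $c_{d,\beta}$. We also do not know whether the lattice priors of Theorem 2 are exactly optimal for a fixed $\beta$ near 1.

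## Appendix A. A heuristic for the threshold

This explanation is not used in the proofs. A prior with $N$ well-spread atoms in a cube of side $R$ has deficit about $N^{-\beta}+\omega R^{-d}N^{\bar\beta}$. The first term pairs each atom with itself, and the second pairs it with the others. Lemmas 1 and 2 recover these two terms for a general prior, with $e^\iota$ in place of $N$.

Now arrange the atoms in pairs at a large distance $D$. The first term increases by a relative amount $e^{-\beta\bar\beta D^2/2}$. The two atoms are sometimes confused at noise variance $1/\beta$, which lowers the second term by a relative amount of about $e^{-\beta D^2/8}$. Pairing is thus profitable when $\bar\beta>1/4$.
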